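\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$}

\title{Short Proofs of Fidelity and Detection for\\ Observation-Level Tabular Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A watermark for tabular data should leave the data distribution intact and should not be found in unmarked data. Cui and Bi recently introduced the STAMP watermark, with one theorem for each requirement. In this work, we give short, self-contained proofs of both theorems. Fidelity holds because a watermarked row lies within $O(1/n)$, in probability, of an original row that behaves like a bootstrap draw. The argument gives almost sure uniform convergence for continuous, discrete and mixed data with arbitrary dependence, and it needs no consistency result for a multivariate estimator. Detection follows from one inequality for the Laplace density. We also make explicit two conditions that the original statements leave implicit, and show by example that neither can be dropped.
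\end{abstract}

\section{Introduction}

Datasets are easy to copy, and generative models have made them easy to imitate. An owner who shares a table may therefore need evidence of its origin. Watermarking supplies such evidence in two steps: \emph{insertion} perturbs the table with a secret key, and \emph{detection} tests a candidate table against that key.

Several methods are available for tables. He et al.\ \cite{he} adapt the green lists used for text \cite{kgw}, TabularMark \cite{zheng} perturbs selected cells, and TabWak \cite{zhu} places the key inside a diffusion model. Cui and Bi \cite{cb} propose STAMP, which marks each observation through the transformation of Bi and Shen \cite{bs}. Their Theorem 1 says that the watermarked sample asymptotically has the original distribution. Their Theorem 2 gives conditions under which unmarked data are rejected.

The only earlier proof of the fidelity theorem that we know is the one in \cite{cb}. It compares STAMP's estimated conditional distributions with those of \cite{bs}, and takes the discrete case, the multivariate consistency and the final step from that paper. However, two features of STAMP are not addressed by this comparison. First, the estimator of \cite{bs} is built on a hold-out sample, whereas STAMP evaluates its estimator at the rows from which it was built. Second, the estimator of \cite{bs} takes all coordinates of an output from one observation, whereas STAMP repeats a nearest-neighbor search in every column and may change observations along the way.

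This article dispenses with the comparison and follows only the index of the observation being copied, which we call the \emph{donor}. The first donor is almost uniform on the rows, and the output is close to its donor. If the donor never changes, the law of large numbers finishes the proof. If it does change, the change ignores the columns not yet copied, and we show that it leaves the limit unaffected. For detection, we observe that a value at estimated quantile $w$ matches a given key with probability at most $w/b$, where $b$ is the scale of the key. A union bound does the rest.

The ingredients have precedents. Spreading each observation over an adjacent cell is due to \cite{bs}, and is a form of smoothed bootstrap \cite{efron}. Wei et al.\ \cite{wei} identify a related sequential quantile transformation with resampling. Our bound on shifts of the Laplace density is the one behind the Laplace mechanism \cite{dmns}. Approximating a regression function by a continuous one, after checking that the weights do not concentrate, is Stone's method \cite{stone}; see also Sharpnack \cite{sharpnack} on nearest-neighbor reweighting. The union bound over sets of bins is standard for histograms \cite{dg}. Finally, the idea of rejecting a table through one entry in the far left tail is from \cite{cb}.

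Sections \ref{sec:setup} and \ref{sec:method} describe the setting and the method of \cite{cb}. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses them. All proofs are in the Appendix.

\section{Problem Setup and Background}\label{sec:setup}

\subsection{Problem Setup}

Let $\X_1,\X_2,\ldots$ be i.i.d.\ vectors in $\R^p$ with cumulative distribution function (CDF) $F$ and first marginal $F_1$. The dataset $\X=(X_{ij})$ consists of the first $n$ of them. We identify a CDF with its measure, and write $\y^j$ for the first $j$ coordinates of a vector $\y$. The keys $e_{ij}$, $i\le n$, $j\le p$, are i.i.d.\ $\mathrm{Laplace}(0,b)$ and independent of the data. The scale $b=b_n$ may be fixed or may vary, subject to $b\ge b_0>0$. Probability and expectation given $\X$ are denoted by $P_*$ and $E_*$.

\subsection{Background: Distribution-Invariant Transformation}

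Let $\ell(y)=e^{-|y|/b}/(2b)$ be the density of a key $e$. Let $G$ be the CDF of $U+e$, where $U$ is an independent $\mathrm{Uniform}(0,1)$ variable. Its density is
\[
g(y)=\int_0^1\ell(y-u)\,du .
\]
If $X$ has a known continuous univariate CDF $F$, then $F^{-1}\circ G(F(X)+e)$ also has CDF $F$ \cite{bs}.

A discrete or mixed variable is first \emph{continualized}: each atom is spread uniformly over an interval, and a nondecreasing \emph{ceiling} map recovers the original value. For instance, an integer $X$ becomes $X-U$. From now on $F$ is the distribution after this step, so its marginals have no atoms and, almost surely, no column has ties.

\section{Method}\label{sec:method}

\subsection{Insertion Method}

The \emph{gap} of row $k$ in column $j$ is $J_{kj}=(a,X_{kj}]$, where $a$ is the next smaller entry of the column. For the smallest entry we put $a=X_{kj}-1$, as in the appendix of \cite{cb}. STAMP uses the following continuous, strictly increasing CDFs.

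The first column cuts the line into $n+1$ pieces. The CDF $\hat F_1$ gives mass $1/(n+1)$ to each piece, uniformly on the bounded pieces and exponentially on the two tails. It is within $1/n$ of the empirical CDF $\mathbb F_n$ of that column.

For $j\ge2$ and $\y\in\R^{j-1}$, the \emph{donor} is the row $k$ that minimizes the Euclidean distance $\|\y-\X_k^{j-1}\|$, with ties resolved by the smaller first entry. The CDF $\hat F_j(\cdot\mid\y)$ spreads mass $1-2/q$ uniformly over $J_{kj}$, and has an exponential tail of mass $1/q$ on each side. Cui and Bi take $1/q=O(1/n)$; we need only $2<q\to\infty$.

The watermarked row $\tilde\X_i$ is computed one column at a time:
\[
V_{ij}=G\big(\hat F_j(X_{ij}\mid\X_i^{j-1})+e_{ij}\big),\qquad
\tilde X_{ij}=\hat F_j^{-1}\big(V_{ij}\mid\tilde\X_i^{j-1}\big),
\]
with no conditioning when $j=1$. We define the donor of $\tilde X_{i1}$ to be the row with the smallest first entry that is at least $\tilde X_{i1}$, or the row with the largest first entry if there is none. Keeping this donor for all columns gives the \emph{fixed-donor} variant. It corresponds to the cells of \cite{bs}, with which the proof in \cite{cb} compares STAMP. We treat both versions.

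\subsection{Detection Method}

For a candidate dataset $\Z$ with rows $\Z_1,\ldots,\Z_m$, put
\[
W_{ij}=\hat F_j(Z_{ij}\mid\Z_i^{j-1}),\qquad f_{nj}(\Z_i)=G^{-1}(W_{ij}).
\]
The key $e_{kj}$ \emph{matches} the entry $Z_{ij}$ if $f_{nj}(\Z_i)-e_{kj}\in[0,1]$. The dataset is declared watermarked if every entry is matched by a key of its column. Let $R$ be the complementary event, in which $\Z$ is rejected.

\section{Theoretical Properties}\label{sec:theory}

We begin with insertion. The following is Theorem 1 of \cite{cb}, in the almost sure Kolmogorov--Smirnov form asserted in its proof, under each of three meanings of the distribution of the watermarked sample.

\begin{theorem}\label{thm:fidelity}
Suppose that $F_1$ has a density. Let $\tilde F$ be the empirical CDF of $\tilde\X_1,\ldots,\tilde\X_n$, or its conditional expectation given $\X$, or the CDF of a single row $\tilde\X_i$. Then
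\[
\sup_{\y\in\R^p}|\tilde F(\y)-F(\y)|\to0\quad\text{almost surely as }n\to\infty .
\]
The same holds on the original scale, after the ceiling maps are applied. No density is needed if $p\le2$, or for the fixed-donor variant.
\end{theorem}

The hypothesis holds when the first variable is continuous in the usual sense of having a density, or is a continualized discrete variable, or is a mixture of the two. Nothing is assumed about the dependence between columns. Cui and Bi do not define ``continuous,'' and one could read it as merely ``without atoms.'' The next result, which is not used elsewhere, settles that reading.

\begin{proposition}\label{prop:singular}
The density assumption in Theorem \ref{thm:fidelity} can also be dropped for $p=3$. For every $p\ge4$ and fixed $b$, there is an $F$ with atomless marginals such that $\tilde\X_1$ does not converge in distribution to $F$.
\end{proposition}

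We turn to detection. We call $\Z$ \emph{unwatermarked} if the keys are independent of $(\X,\Z)$. All of our false positive bounds come from one inequality.

\begin{lemma}\label{lem:match}
If $\Z$ is unwatermarked, then $P(R^c\mid\X,\Z)\le\dfrac nb\,\min_{i,j}W_{ij}$.
\end{lemma}

Suppose now that the rows of $\Z$ are i.i.d.\ given $\X$, and let $F_{nj}$ be the CDF of $f_{nj}(\Z_i)$ given $\X$. This conditioning is implicit in \cite{cb}, where the transformed values are treated as independent.

\begin{theorem}\label{thm:detection}
If $\Z$ is unwatermarked, then for every $j$ and $t\ge0$,
\[
P_*(R^c)\le e^{-mF_{nj}(-t)}+\frac{n}{2b}e^{-t/b}.
\]
Hence $P(R)\to1$ whenever $t_n\ge0$ satisfies, almost surely, $mF_{nj}(-t_n)\to\infty$ and $(n/b_n)e^{-t_n/b_n}\to0$.

Moreover, suppose that $Z_{11}$ is independent of $\X$ and has a fixed continuous CDF $H$ with support $\R$. Then, almost surely, there is a sequence $t_n\to\infty$ with $F_{n1}(-t_n)\to0$ and $nF_{n1}(-t_n)\to\infty$.
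\end{theorem}

For $p=1$ and $m=n$, this is Theorem 2 of \cite{cb}. (Their assumption that $F_{n1}$ is continuous with full support is equivalent to ours on $H$, because $G^{-1}\circ\hat F_1$ is a homeomorphism of $\R$.) Their setup allows $m\le n$, but their proof uses $n$ candidate observations. For smaller $m$, the factor $m$ in our condition cannot be replaced by $n$.

\begin{proposition}\label{prop:one}
Let $p=m=1$, $F=H=\mathrm N(0,1)$ and $b_n=n^{0.9}$, with $\Z$ unwatermarked and independent of $\X$. There is a sequence $t_n\to\infty$ such that, almost surely, $F_{n1}(-t_n)\to0$, $nF_{n1}(-t_n)\to\infty$ and $(n/b_n)e^{-t_n/b_n}\to0$. Nevertheless, $P(R)\to0$.
\end{proposition}

Lemma \ref{lem:match} also gives finite-sample bounds that involve no sequence $t_n$. Part (i) below implies Lemma 1 and Corollary 2(i) of \cite{cb}, and part (ii) implies their Corollary 1, again with $m=n$.

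\begin{corollary}\label{cor}
Let $\Z$ be unwatermarked.
\begin{itemize}
\item[(i)] We always have $P(R^c)\le n/b$.
\item[(ii)] If the $f_{n1}(\Z_i)$ are i.i.d.\ with CDF $G$, then $P(R^c)\le n/((m+1)b)$.
\item[(iii)] If $\Z=\X$, then $P(R^c)\le1/b$.
\end{itemize}
\end{corollary}

\section{Discussion}\label{sec:discussion}

The proofs give a simple picture of STAMP. Insertion is asymptotically a bootstrap with a perturbation of order $1/n$. This explains why fidelity requires no smoothness, although each estimated conditional distribution is nearly a point mass. Detection is controlled by the most extreme entry of the candidate table. This explains why the guarantee weakens as the table shrinks, and why Corollary \ref{cor}(ii) asks for $b$ to be large compared with $n/m$.

Our treatment of a change of donor gives no rate of convergence. It would be useful to find one under smoothness assumptions, and to allow $p$ to grow with $n$.

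\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}

Besides the strong law of large numbers and the Borel--Cantelli lemma, the proof of Theorem \ref{thm:fidelity} uses three textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{hoeffding}. For independent $\eta_k\in[0,1]$ and constants $w_k$, the sum $\sum w_k(\eta_k-E\eta_k)$ exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-2\varepsilon^2/\sum w_k^2)$.
\item \emph{P\'olya's theorem.} Weak convergence to a continuous CDF on $\R^p$ implies uniform convergence of the CDFs.
\item \emph{Lusin's theorem.} Given a probability measure on $\R^j$ and $\delta>0$, every real Borel function agrees with a uniformly continuous one outside a set of measure less than $\delta$.
\end{itemize}

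\subsection*{Proof of Theorem \ref{thm:fidelity}}

Let $I$ be an independent uniform row index. Put $\Y=\tilde\X_I$ and $V_j=V_{Ij}$, and let $K_j$ be the donor of $Y_j$. Limits under $P_*$ are meant for almost every data sequence, and $\zeta_n=O_*(1/n)$ means that $n\zeta_n$ is bounded in $P_*$-probability. It suffices to prove that
\begin{equation}\label{eq:goal}
E_*\varphi(\Y)\to\textstyle\int\varphi\,dF\qquad\text{for each Lipschitz }\varphi:\R^p\to[0,1].
\end{equation}
Indeed, the watermarked rows are independent given $\X$, so $n^{-1}\sum_i\varphi(\tilde\X_i)-E_*\varphi(\Y)\to0$ almost surely by Hoeffding's inequality. Countably many $\varphi$ determine weak convergence, so P\'olya's theorem gives the claim for the first two choices of $\tilde F$. By symmetry, the third is their expectation. Finally, ceiling maps cannot increase the uniform distance, because the preimage of a lower half-line under a nondecreasing map is a lower half-line.

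\medskip
\noindent\textbf{Part 1: At Most Two Variables, or Fixed Donors}

A shift by $u$ changes $\ell$ by a factor of at most $e^{|u|/b}$. Given $\X$, the density of $\hat F_1(X_{I1})+e_{I1}$ is $n^{-1}\sum_{r=1}^n\ell(y-\frac r{n+1})$, a Riemann sum of mesh $1/n$ for $g(y)$. For $j\ge2$, an original row is its own donor, so $V_j=G(1-1/q+e_{Ij})$. Since $G$ carries $g$ to the uniform density,
\begin{equation}\label{eq:V}
V_1\text{ has density between }e^{\pm1/(nb)},\qquad V_2,\ldots,V_p\text{ have densities between }e^{\pm1/b}.
\end{equation}
The tails of $\hat F_j$ have vanishing mass, and hence $P_*(Y_j\in J_{K_jj})\to1$ for every $j$.

Call a random index $K$ \emph{diffuse} if $P_*(K\in B_n)\to0$ for all sets $B_n$ of $o(n)$ rows. Equivalently,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \max_{|B|\le\delta n}P_*(K\in B)=0 .
\]
The gap of a diffuse index has length $O_*(1/n)$. Indeed, the gaps in column $j$ are disjoint, so at most $1+2n/L$ entries in $[-L,L]$ have gaps longer than $L^2/n$. The fraction of entries outside $[-L,L]$ tends to $P(|X_{1j}|>L)$, and we let $L\to\infty$.

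Put $D_0=0$ and $D_j=\|\Y^j-\X_{K_j}^j\|$. Each donor is at least as close to $\Y^{j-1}$ as the previous one, so $D_j\le D_{j-1}+|Y_j-X_{K_jj}|$. Therefore
\begin{equation}\label{eq:close}
K_1,\ldots,K_j\text{ diffuse}\quad\Longrightarrow\quad D_j=O_*(1/n).
\end{equation}
Thus \eqref{eq:goal} follows once we know, for every $j\le p$, that
\begin{equation}\label{eq:donor}
K_j\text{ is diffuse}\qquad\text{and}\qquad E_*\varphi(\X_{K_j})\to\textstyle\int\varphi\,dF .
\end{equation}

Row $k$ is the donor $K_1$ when $Y_1$ falls in the piece just below $X_{k1}$. It is the nearest neighbor $K_2$ when $Y_1$ falls in the nearer half of an adjacent bounded piece, or in an adjacent tail. In both cases the set has $\hat F_1$-mass at least $1/(n+1)$. By \eqref{eq:V},
\[
P_*(K_j=k)\ge\frac{e^{-1/(nb)}}{n+1}\qquad(j=1,2;\ k=1,\ldots,n).
\]
So $K_1$ and $K_2$ are within $o(1)$ of uniform in total variation, and \eqref{eq:donor} holds for them by the strong law. This proves the theorem for $p\le2$, and for all $p$ when the donor is fixed.

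\medskip
\noindent\textbf{Part 2: Change of Donor}

Assume \eqref{eq:donor} for $K_1,\ldots,K_j$, where $2\le j<p$. By \eqref{eq:close}, both $\X_{K_j}^j$ and $\X_{K_{j+1}}^j$ are within $D_j=O_*(1/n)$ of $\Y^j$. We deduce \eqref{eq:donor} for $K_{j+1}$.

\emph{The new donor is diffuse.} Let $|B_n|=o(n)$, fix $M$, and let $A_n$ be the union of the intervals $[X_{k1}-M/n,X_{k1}+M/n]$ over $k\in B_n$. By \eqref{eq:V},
\[
P_*(K_{j+1}\in B_n)\le P_*(D_j>M/n)+e^{1/b}\hat F_1(A_n),
\]
so it suffices to show that $\hat F_1(A_n)\to0$. The length of $A_n$ tends to zero, so $F_1(A_n)\to0$; this is the only use of the density. For rational $\varepsilon>0$, cut the line into $N=\lceil\varepsilon^2n\rceil$ intervals of equal $F_1$-mass. Since $\sum_n2^Ne^{-2\varepsilon^2n}<\infty$, Hoeffding's inequality shows that, almost surely for large $n$, we have $\mathbb F_n\le F_1+\varepsilon$ on all $2^N$ unions of these bins. Covering $A_n$ by bins gives, simultaneously for all choices of $B_n$,
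\[
\hat F_1(A_n)\le\mathbb F_n(A_n)+\frac{2|B_n|}n\le F_1(A_n)+\frac{2|B_n|}N+\varepsilon+\frac{2|B_n|}n=\varepsilon+o(1).
\]

\emph{The new donor has the same limit.} Let $h(\y)=E[\varphi(\X_1)\mid\X_1^j=\y]\in[0,1]$. We claim that, up to terms tending to zero,
\begin{equation}\label{eq:chain}
E_*\varphi(\X_{K_{j+1}})\approx E_*h(\X_{K_{j+1}}^j)\approx E_*h(\X_{K_j}^j)\approx E_*\varphi(\X_{K_j}).
\end{equation}
By Lusin's theorem and the strong law, for each rational $\delta>0$ there is a uniformly continuous function that agrees with $h$ on all but $\delta n$ rows, for large $n$. Both donors are diffuse and $\|\X_{K_{j+1}}^j-\X_{K_j}^j\|\le2D_j$, so the middle step follows.

For the outer steps, let $K$ be either donor. The weights $w_k=P_*(K=k)$ depend only on the first $j$ columns. Given these columns, the variables $\varphi(\X_k)$ are independent with means $h(\X_k^j)$. In
\[
E_*\varphi(\X_K)-E_*h(\X_K^j)=\sum_kw_k\big(\varphi(\X_k)-h(\X_k^j)\big),
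\]
at most $\sqrt n$ terms have $w_k>n^{-1/2}$, and they contribute $o(1)$ because $K$ is diffuse. The other terms have $\sum w_k^2\le n^{-1/2}$. By Hoeffding's inequality, their sum exceeds $\varepsilon$ in absolute value with probability at most $2e^{-2\varepsilon^2\sqrt n}$, which is summable. This proves \eqref{eq:chain} and completes the induction. \done

\subsection*{Proof of Lemma \ref{lem:match}}

The Laplace density is everywhere at most $1/b$ times the Laplace CDF. Averaging over shifts in $[0,1]$ gives $g\le G/b$. Given $(\X,\Z)$, put $y=G^{-1}(W_{ij})$. A key matches $Z_{ij}$ with probability
\[
P(y-e\in[0,1])=g(y)\le G(y)/b=W_{ij}/b .
\]
On $R^c$, one of $n$ keys matches the entry with the smallest $W_{ij}$. \done

\subsection*{Proof of Theorem \ref{thm:detection}}

Since $0\le U\le1$, for $t\ge0$ we have
\begin{equation}\label{eq:G}
\tfrac12e^{-(t+1)/b}\le G(-t)\le\tfrac12e^{-t/b}.
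\end{equation}
The event $\min_iW_{ij}>G(-t)$ has $P_*$-probability $(1-F_{nj}(-t))^m\le e^{-mF_{nj}(-t)}$. Outside this event, Lemma \ref{lem:match} bounds the probability of $R^c$ by $nG(-t)/b$. This proves the inequality, and $P(R)\to1$ follows by bounded convergence.

For the last assertion, $F_{n1}=H\circ\hat F_1^{-1}\circ G$ is continuous, so we may choose $t_n$ with $F_{n1}(-t_n)=n^{-1/2}$. Fix $t\ge0$, and choose $z$ with $F_1(z)<\frac12e^{-(t+1)/b_0}$. Almost surely, for large $n$, we have $\hat F_1(z)<G(-t)$ and hence $F_{n1}(-t)\ge H(z)>n^{-1/2}$. Thus $t_n>t$ eventually. \done

\subsection*{Proof of Corollary \ref{cor}}

Take expectations in Lemma \ref{lem:match}. In (i), $W_{11}\le1$. In (ii), the $W_{i1}$ are i.i.d.\ uniform, so their minimum has mean $1/(m+1)$. In (iii), their minimum equals $1/(n+1)$. \done

\section{Necessity of the Conditions}

\subsection*{Proof of Proposition \ref{prop:singular}}

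Define the \emph{score} of $\z$ at $\y$ by $s_j(\z)=2\langle\y^j,\z^j\rangle-\|\z^j\|^2$. The point nearest to $\y$ in the first $j$ coordinates has the highest score, and the origin has score zero.

\medskip
\noindent\textbf{Part 1: Three Variables}

We need only show that $K_3$ is diffuse. Since $K_2$ is diffuse, it suffices to show that, when $Y_2\in J_{K_22}$, each value of $K_3$ can arise from at most five values of $K_2$: itself, and two on each side in the first coordinate.

Work in the first two coordinates, with row $K_3$ at the origin. Suppose that three donors $(a_k,c_k)$ on one side, say $a_k>0$, produce points $(y_k,t_k)$ whose nearest row is the origin. Then $2y_k\ge a_k$, so $c_k(2t_k-c_k)\le0$. As $t_k\le c_k$, this forces $c_k>0$. After relabeling, $0<t_1\le c_1<t_2\le c_2<t_3$. For $l<k$, the score of $(a_l,c_l)$ at $(y_k,t_k)$ is nonpositive and exceeds $a_l(a_k-a_l)+c_l^2$. Hence $a_1>a_2>c_2>c_1$. But $2y_1\ge a_1+a_2$, so the score of $(a_1,c_1)$ at $(y_1,t_1)$ is at least $a_1a_2-c_1^2>0$, a contradiction.

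\medskip
\noindent\textbf{Part 2: Four or More Variables}

It suffices to treat $p=4$, since later columns do not affect earlier ones. We construct a distribution in which a rare kind of row attracts many nearest-neighbor searches.

Let $\lambda=1000$ and $u_l=\lambda^{2l^2}$. Let $C(L)\subset\R^3$ consist of the origin $O$ and the points
\[
S_l=(2u_l,\ \lambda^lu_l,\ -u_{L+l}),\qquad T_l=(u_l,\ -\lambda^{-l}u_l,\ 10u_l),\qquad 1\le l\le L.
\]
These $2L+1$ points differ in every coordinate. Consider
\[
\y=(\alpha u_l,\ \beta\lambda^lu_l,\ \gamma u_l),\qquad\alpha\in[1.6,2],\quad\beta\in[0.1,0.4],\quad\gamma\in[0,4].
\]
The unique nearest points to $\y$ in the first one, two and three coordinates are $S_l$, $T_l$ and $O$, respectively. The first assertion is clear. For the others we have, with $k<l$,
\begin{align*}
s_2(T_l)&=(2\alpha-2\beta-1-\lambda^{-2l})u_l^2>u_l^2,&
s_3(T_l)&=s_2(T_l)+(20\gamma-100)u_l^2<0,\\
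s_2(S_l)&=(4\alpha-4-(1-2\beta)\lambda^{2l})u_l^2<0,&
s_2(S_k)&\le(4\alpha+2\beta\lambda^{l+k})u_ku_l<u_l^2,
\end{align*}
and $s_2(T_k),s_3(T_k)\le(2\alpha+20\gamma-2\beta\lambda^{l-k})u_ku_l<0$. In every remaining case with $\z\ne O$, the score is negative because $\|\z^j\|\ge u_{l+1}>2\|\y\|$.

Let $\xi_1,\xi_2,\ldots$ be independent, with $\xi_r$ uniform on $C(L_r)$, and put $N_r=2L_r+1$. With $U$ an independent uniform variable, let $F$ be the law of
\[
\Big(\sum_r\varepsilon_r\xi_r,\ \ U+2\cdot\mathbf 1\{\xi_r=O\text{ for some }r\}\Big)\in\R^3\times\R .
\]
Choose the $\varepsilon_r>0$ successively, decreasing so fast that two conditions hold in units of $\varepsilon_r$. First, rows with different prefixes $(\xi_1,\ldots,\xi_{r-1})$ are more than $10\,\mathrm{diam}\,C(L_r)$ apart in each of the first three coordinates. Second, the sum of the terms after the $r$th has norm below $1$ and is too small to alter the strict comparisons above. Each of the first three coordinates then determines the sequence $(\xi_r)$, so all marginals are atomless.

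Take $n=N_1\cdots N_r$ with $r$ large, and fix a prefix and an $l\le L_r$. The three continuations $\xi_r=S_l,T_l,O$ of this prefix each have probability $1/n$. With probability tending to $e^{-3}$, each occurs in exactly one row. On this event, translate by the prefix and use units of $\varepsilon_r$. Up to errors below $1$, the gap of $S_l$ in column 1 is $(u_l,2u_l]$, while the gaps of $S_l$ in column 2 and of $T_l$ in column 3 have the form $(a,c]$ with $0\le a\le c/\lambda$.

Suppose that $Y_1$ lies between $70\%$ and $80\%$ of the way along the first of these gaps, that $V_2,V_3\in[0.2,0.3]$, and that $V_4>1/2$. Then $\Y^3$ has the form of $\y$ above, so $K_2,K_3,K_4$ are the rows $S_l,T_l,O$. The gap of $K_4$ in column 4 has lower end at least $0$ and upper end at least $2$. Since $Y_4$ exceeds its midpoint, $Y_4>1$.

The $V_j$ are independent, so by \eqref{eq:V} this event has $P_*$-probability at least $e^{-4/b}/(2000(n+1))$. There are at least $n/3$ choices of the prefix and $l$, and the corresponding events are disjoint. Hence, for large $r$,
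\[
P(\tilde X_{14}>1)=P(Y_4>1)\ge\kappa:=e^{-3-4/b}/7000 .
\]
On the other hand, $P(X_{14}>1)\le\sum_r1/N_r$. Choosing the $L_r$ at the outset so that this sum is below $\kappa/2$ rules out convergence in distribution. \done

\subsection*{Proof of Proposition \ref{prop:one}}

Define $t_n$ by $G(-t_n)=n^{-1/4}$. By \eqref{eq:G}, $t_n\to\infty$ and $(n/b)e^{-t_n/b}=O(n^{-0.15})$. The classical almost sure bound $\sup|\mathbb F_n-F|=O(\sqrt{\log n/n})$ gives
\[
F_{n1}(-t_n)=F\big(\hat F_1^{-1}(n^{-1/4})\big)\sim n^{-1/4}.
\]
Thus the stated conditions hold. However, $W_{11}\to F(Z_{11})\in(0,1)$ almost surely. By \eqref{eq:G} and the symmetry of $g$ about $1/2$, the value $y=G^{-1}(W_{11})$ is $O(b)$. The keys therefore match independently, each with probability $g(y)\ge c/b$, where $c>0$ is random but does not depend on $n$. So $P(R\mid\X,\Z)\le e^{-cn/b}\to0$, and bounded convergence gives $P(R)\to0$. \done

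\end{document}
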